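# Why Can Random Orthogonal Networks Store Multiple Sparse Input Streams? A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Charles, Yin and Rozell proved a restricted isometry property for linear orthogonal networks with uniformly random eigenvalue phases and Gaussian input weights. The inputs are $L$ streams of length $N$ that are jointly $K$-sparse in an orthonormal basis of coherence $\mu$. For distortion $\delta$ and failure probability $\eta\le 1/e$, their theorem asks that the number of nodes $M\le NL$ be at least of order $K\mu^2\delta^{-2}\log^5(NL)\log(1/\eta)$. We give a short, self-contained proof whose only quoted tool is Hoeffding's inequality. The key step writes the square of a mean exactly as a sum of expectations of bounded functions of finitely many samples. The theorem then follows from a union bound and averaging, without nets, symmetrization or concentration inequalities for suprema. The proof also lowers the logarithmic factor to $\log^4(NL)+\log(NL)\log(1/\eta)$.**

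***Index Terms*—Short-term memory, linear neural network, restricted isometry property, unbiased estimation**

## I. Introduction

A recurrent network carries a record of its past inputs in its current state. In the linear model with $M$ nodes and $L$ input streams, the state evolves as

$$\boldsymbol x[k]=\boldsymbol W\boldsymbol x[k-1]+\sum_{l=1}^{L}\boldsymbol z_l\,s_l[k],\qquad \boldsymbol x[0]=\boldsymbol 0. \tag{1}$$

Here $\boldsymbol W\in\mathbb R^{M\times M}$ holds the recurrent weights and $\boldsymbol Z=[\boldsymbol z_1,\dots,\boldsymbol z_L]$ holds the input weights. The short-term memory (STM) question is whether $\boldsymbol x[N]$ stably determines the $NL$ inputs that produced it.

For sparse inputs this can happen with far fewer than $NL$ nodes. Charles, Yin and Rozell [1] showed that, for a random orthogonal network, the map from inputs to state has the restricted isometry property (RIP). Their result extends a single-stream theorem [2], and its detailed proof appears in [3]. The difficulty is to control all sparse inputs at once from randomly sampled frequencies. Known treatments of that step use either empirical process theory or a careful multiscale approximation of each input.

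In this paper we replace that step with an identity in one variable. Because the identity is exact, there are no approximation errors to track, and its construction does not depend on the target distortion. We obtain the full theorem of [1], with a somewhat smaller node count, and we assume no result from compressive sensing.

## II. Background

### A. Network memory

Throughout, $M$ is even, $m=M/2$, $n=NL$, $j=\sqrt{-1}$, and $\log$ is the natural logarithm. We use the random network of [1]:

- $\boldsymbol U$ is any fixed unitary matrix whose columns satisfy $\boldsymbol u_{i+m}=\overline{\boldsymbol u_i}$ for $i\le m$.
- $\boldsymbol W$ has eigenvalue $e^{jw_i}$ on $\boldsymbol u_i$ and $e^{-jw_i}$ on $\boldsymbol u_{i+m}$, where $w_1,\dots,w_m$ are independent and uniform on $[0,2\pi)$. Thus $\boldsymbol W$ is real and orthogonal.
- $\boldsymbol Z$ is independent of $\boldsymbol W$ and has i.i.d. $\mathcal N(0,1/M)$ entries.

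Write $\boldsymbol s_l=(s_l[N],\dots,s_l[1])$, and stack the streams into $\boldsymbol s=(\boldsymbol s_1,\dots,\boldsymbol s_L)\in\mathbb R^n$. Unrolling Equation (1) gives

$$\boldsymbol x[N]=\boldsymbol A\boldsymbol s:=\sum_{l=1}^L\sum_{k=0}^{N-1}s_l[N-k]\,\boldsymbol W^k\boldsymbol z_l. \tag{2}$$

Additive noise in the dynamics does not change $\boldsymbol A$, so we leave it out.

### B. Restricted isometry property

Let $\boldsymbol\Psi\in\mathbb R^{n\times n}$ be an orthonormal basis. We say that $\boldsymbol A$ satisfies RIP-$(K,\delta)$, where $0<\delta<1$, if

$$\left|\,\|\boldsymbol A\boldsymbol\Psi\boldsymbol a\|_2^2-1\right|\le\delta$$

for every unit vector $\boldsymbol a\in\mathbb R^n$ with at most $K$ nonzero entries. A convention that uses $2K$ entries changes only the constants below.

The Fourier transform of a stream is $\widehat{\boldsymbol s}_l(w)=\sum_{k=0}^{N-1}s_l[N-k]e^{jkw}$. The coherence $\mu=\mu(\boldsymbol\Psi)$ of [1, Eq. (10)] is the least number such that

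$$|\widehat{\boldsymbol\psi}_l(w)|\le\mu\|\boldsymbol\psi_l\|_2 \tag{3}$$

for every column $(\boldsymbol\psi_1,\dots,\boldsymbol\psi_L)$ of $\boldsymbol\Psi$, every $l$ and every $w$. Parseval's identity gives $\mu\ge1$.

### C. RIP for STM

With these conventions, the result to be proved reads as follows.

**Theorem II.1.** *(Theorem IV.1 of [1]) Let $NL\ge M$, $N\ge K$ and $N\ge O(1)$, and let $(NL)^{-\log^4 NL}\le\eta\le1/e$. There is a universal constant $C$ such that, for the network and basis above, the condition*

$$M\ge C\frac{K}{\delta^2}\mu^2\log^5(NL)\log(\eta^{-1})$$

*implies that $\boldsymbol A$ satisfies RIP-$(K,\delta)$ with probability greater than $1-\eta$.*

The proofs in [2], [3] follow the approach of Rudelson and Vershynin [4] to random Fourier measurements. That approach combines symmetrization, Dudley's entropy integral, covering number estimates and a tail inequality for sums in a normed space. Dirksen [5] removed the separate tail inequality by using generic chaining, while retaining symmetrization and the entropy estimate of [4].

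The work closest to ours is the elementary proof of Haviv and Regev [6] for subsampled unitary matrices, which builds on Bourgain [7]. We take from it the plan of applying Maurey's random sampling [8] at several scales, followed by Chernoff and union bounds. Their proof selects approximations to each signal, sorts the rows into level sets, and accounts for the rows where an approximation fails. Its simpler version costs $\delta^{-4}$. Reaching $\delta^{-2}$, up to logarithms, takes a second chain of approximations inside each level set. Brugiapaglia, Dirksen, Jung and Rauhut [9] developed this line of argument for general bounded rows.

More recently, Burstein, Iosevich and Krause [10] obtained sharper logarithms for unitary matrices with entries of equal modulus. They use entropic mirror descent and count records of corrections. Their explicit bound carries a factor $\delta^{-5}$, which they remark can be reduced with further work.

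## III. Multiple input model

We first express $\|\boldsymbol A\boldsymbol\Psi\boldsymbol a\|_2^2$ through independent real measurements. As in [1], we pass to the eigenbasis of $\boldsymbol W$.

The vectors $\sqrt2\operatorname{Re}\boldsymbol u_i$ and $\sqrt2\operatorname{Im}\boldsymbol u_i$, $i\le m$, form an orthonormal basis of $\mathbb R^M$. Hence the real and imaginary parts of $g_{il}=\sqrt{2M}\,\boldsymbol u_i^*\boldsymbol z_l$, for $i\le m$ and $l\le L$, are independent standard Gaussians. For $\boldsymbol s=\boldsymbol\Psi\boldsymbol a$, Equation (2) gives

$$\sqrt{2M}\,\boldsymbol u_i^*\boldsymbol A\boldsymbol s=\sum_{l=1}^L g_{il}\,\widehat{\boldsymbol s}_l(w_i)=:\langle\boldsymbol X_i,\boldsymbol a\rangle+j\langle\boldsymbol X_i',\boldsymbol a\rangle,$$

which defines random vectors $\boldsymbol X_i,\boldsymbol X'_i\in\mathbb R^n$. The remaining $m$ coordinates of $\boldsymbol U^*\boldsymbol A\boldsymbol s$ are the conjugates of the first $m$, so

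$$\|\boldsymbol A\boldsymbol\Psi\boldsymbol a\|_2^2=\frac12\left(\frac1m\sum_{i=1}^m\langle\boldsymbol X_i,\boldsymbol a\rangle^2+\frac1m\sum_{i=1}^m\langle\boldsymbol X_i',\boldsymbol a\rangle^2\right). \tag{4}$$

Given $w_i$, both $\langle\boldsymbol X_i,\boldsymbol a\rangle$ and $\langle\boldsymbol X'_i,\boldsymbol a\rangle$ are centered Gaussians of variance $\sum_l|\widehat{\boldsymbol s}_l(w_i)|^2$. Each of the two families therefore consists of $m$ independent copies of the same random vector $\boldsymbol X$.

By Parseval's identity, the variance has mean $\|\boldsymbol a\|_2^2$. When $\boldsymbol a$ is a coordinate vector $\boldsymbol e_p$, the variance is at most $\mu^2$ by (3). Since $\mathbb Ee^{G^2/4}=\sqrt2$ for a standard Gaussian $G$, we obtain

$$\mathbb E\langle\boldsymbol X,\boldsymbol a\rangle^2=\|\boldsymbol a\|_2^2,\qquad \mathbb E\exp\frac{\langle\boldsymbol X,\boldsymbol e_p\rangle^2}{4\mu^2}\le\sqrt2\quad(p=1,\dots,n). \tag{5}$$

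Nothing else about the network will be needed.

## IV. RIP for multiple inputs

**Theorem IV.1.** *Take the network and orthonormal basis of Section II, with $M\le n=NL$. Let $K\ge1$, $0<\delta<1$ and $0<\eta\le1/e$. There is a universal constant $C$ such that, if*

$$M\ge C\frac{K}{\delta^2}\mu^2\log(n)\left(\log^3(n)+\log(\eta^{-1})\right), \tag{6}$$

*then $\boldsymbol A$ satisfies RIP-$(K,\delta)$ with probability greater than $1-\eta$.*

Since $n\ge2$ and $\log(\eta^{-1})\ge1$, the logarithmic factor in (6) is at most $6\log^5(n)\log(\eta^{-1})$. Theorem IV.1 therefore contains Theorem II.1. We prove a scalar identity, apply it to bounded measurements, and then remove the boundedness assumption.

### A. An exact formula for a squared mean

The product of two independent sample means is an unbiased estimate of the squared mean. The following lemma splits this estimate into pieces, with the pieces that read more samples being proportionally smaller. The construction uses the antithetic difference from multilevel Monte Carlo [11], [12]. Related dyadic expansions appear in work on Bernoulli factories [13].

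**Lemma IV.2.** *Let $R\ge1$ be an integer and put $q_r=64R\,2^r$. There are functions $d_r:[-1,1]^{q_r}\to\mathbb R$, $r=0,\dots,R$, with $|d_r|\le2^{1-r}$ and the following property. If $\xi_1,\xi_2,\ldots\in[-1,1]$ are i.i.d. with mean $t$, and $d_r$ is evaluated at $(\xi_1,\dots,\xi_{q_r})$, then*

$$\sum_{r=0}^R\mathbb E\,d_r=t^2,\qquad \sum_{r=0}^R\mathbb E|d_r|\le33\,(t^2+2^{-R}). \tag{7}$$

*Proof.* Let $T_r(c)=c$ if $|c|>2^{-r}$, and $T_r(c)=0$ otherwise. At level $r$, split the $q_r$ arguments into four equal blocks with means $y_1,\dots,y_4$. Define

$$d_r=T_{r+1}\!\left(\frac{y_1+y_2}{2}\cdot\frac{y_3+y_4}{2}\right)-\frac14\sum_{\alpha\in\{1,2\}}\sum_{\beta\in\{3,4\}}T_r(y_\alpha y_\beta)\qquad(r<R),$$

$$d_R=y_1y_3-T_R(y_1y_3).$$

*Size.* For $r<R$, the two terms of $d_r$ would cancel if the thresholds were removed. Since $|T_r(c)-c|\le2^{-r}$, we get $|d_r|\le2^{-r-1}+2^{-r}\le 2^{1-r}$. Also $|d_R|\le2^{-R}$.

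*Identity.* Let $\tau_r=\mathbb E\,T_r(yy')$, where $y$ and $y'$ are independent means of $q_r/4$ samples each. Merging two blocks gives a block of the next level, so $\mathbb E\,d_r=\tau_{r+1}-\tau_r$ for $r<R$. Independence gives $\mathbb E\,d_R=t^2-\tau_R$. Finally, $\tau_0=0$ because $|yy'|\le1$. The sum therefore telescopes to $t^2$.

*Absolute sum.* The levels with $2^{-r}<8t^2$ contribute at most $32t^2$, by the size bound and a geometric series. Level $R$ contributes at most $2^{-R}$.

At any other level, put $\rho=(2^{-r}/8)^{1/2}$, so that $|t|\le\rho$. If all four block means lie within $\rho$ of $t$, then every product in $d_r$ has modulus at most $4\rho^2=2^{-r-1}$, and $d_r=0$. Hoeffding's inequality [14] states that a mean $y$ of $q$ of the $\xi$'s satisfies $\mathbb P(|y-t|>\rho)\le2e^{-q\rho^2/2}$. Taking $q=q_r/4$ gives $\mathbb P(d_r\ne0)\le8e^{-R}$. These levels thus contribute at most $8e^{-R}\sum_r2^{1-r}\le32\cdot2^{-R}$. ∎

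### B. Bounded measurements

Let $\boldsymbol Y_1,\dots,\boldsymbol Y_m$ be independent copies of a random vector $\boldsymbol Y\in\mathbb R^n$. Write the sampling error of a function $f$ as

$$\Delta f=\frac1m\sum_{i=1}^mf(\boldsymbol Y_i)-\mathbb Ef(\boldsymbol Y).$$

If $|f|\le b$, $0<\theta\le1$ and $\lambda>0$, we have the Chernoff bound

$$\mathbb P\left(|\Delta f|>\theta\,\mathbb E|f(\boldsymbol Y)|+\frac{b\lambda}{\theta m}\right)\le2e^{-\lambda}. \tag{8}$$

To see this, use $e^c\le1+c+c^2$ for $|c|\le1$, together with $f^2\le b|f|$, to get $\mathbb Ee^{\pm\theta f/b}\le\exp(\pm\theta\,\mathbb Ef/b+\theta^2\mathbb E|f|/b)$. By independence, $\mathbb Ee^{\pm\theta m\Delta f/b}\le\exp(m\theta^2\mathbb E|f|/b)$. Markov's inequality then gives (8).

**Proposition IV.3.** *Suppose $\|\boldsymbol Y\|_\infty\le B$, where $B>0$. Let $S\ge2$ and $\delta,\eta\in(0,1)$, and assume*

$$m\ge10^6\,\frac{S}{\delta^2}\left(\log^2(S)\log(4n)+\log(\eta^{-1})\right).$$

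*Then, with probability greater than $1-\eta$,*

$$\left|\frac1m\sum_{i=1}^m\langle\boldsymbol Y_i,\boldsymbol a\rangle^2-\mathbb E\langle\boldsymbol Y,\boldsymbol a\rangle^2\right|\le\delta$$

*for all $\boldsymbol a\in\mathbb R^n$ with $B^2\|\boldsymbol a\|_1^2\le S$ and $\mathbb E\langle\boldsymbol Y,\boldsymbol a\rangle^2\le1$.*

*Proof.* Put $\theta=\delta/132$ and $R=\lceil\log_2S\rceil\le3\log S$, and let $V=\{\pm\boldsymbol e_p/B:1\le p\le n\}$. For each $r\le R$ and each sequence $v=(\boldsymbol v_1,\boldsymbol v_2,\dots)$ in $V$, define

$$f_{r,v}(\boldsymbol y)=d_r\big(\langle\boldsymbol y,\boldsymbol v_1\rangle,\dots,\langle\boldsymbol y,\boldsymbol v_{q_r}\rangle\big),\qquad\boldsymbol y\in[-B,B]^n.$$

*Union bound.* There are at most $(2n)^{q_r}$ such functions at level $r$. Apply (8) to each of them with $\lambda_r=q_r\log(4n)+\log(\eta^{-1})$. Outside an event of probability at most $2\eta\sum_r2^{-q_r}<\eta$,

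$$|\Delta f_{r,v}|\le\theta\,\mathbb E|f_{r,v}(\boldsymbol Y)|+\frac{2^{1-r}\lambda_r}{\theta m}\qquad\text{for all }r\text{ and }v. \tag{9}$$

*Averaging.* Fix a sample for which (9) holds, and take any $\boldsymbol a$ as in the statement. The vector $\boldsymbol a/\sqrt S$ has $\ell_1$ norm at most $1/B$, so it is the mean of a probability distribution on $V$. Draw $\boldsymbol v_1,\boldsymbol v_2,\dots$ independently from that distribution.

For each fixed $\boldsymbol y\in[-B,B]^n$, the numbers $\langle\boldsymbol y,\boldsymbol v_1\rangle,\langle\boldsymbol y,\boldsymbol v_2\rangle,\dots$ are i.i.d. in $[-1,1]$ with mean $t(\boldsymbol y)=\langle\boldsymbol y,\boldsymbol a\rangle/\sqrt S$. By (7),

$$\sum_r\mathbb E_v f_{r,v}(\boldsymbol y)=t(\boldsymbol y)^2,\qquad\sum_r\mathbb E_v|f_{r,v}(\boldsymbol y)|\le33\left(t(\boldsymbol y)^2+\frac1S\right).$$

Now average (9) over $v$ and sum over $r$. Since $\Delta$ is linear and $\mathbb E\,t(\boldsymbol Y)^2\le1/S$,

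$$S\,|\Delta(t^2)|\le S\sum_r\mathbb E_v|\Delta f_{r,v}|\le66\,\theta+\frac{S}{\theta m}\Big(128R(R+1)\log(4n)+4\log(\eta^{-1})\Big).$$

The left side is the error to be bounded. On the right, the first term equals $\delta/2$. The second is at most $\delta/2$ by the assumption on $m$, since $R(R+1)\le18\log^2S$. ∎

### C. Proof of Theorem IV.1

Set $B^2=8\mu^2\log n$ and $S=KB^2$. For $C\ge8$, condition (6) gives $2\le S\le M\le n$. Define

$$\boldsymbol Y=\frac{\boldsymbol X}{\max(1,\|\boldsymbol X\|_\infty/B)},\qquad h=\max\left(\|\boldsymbol X\|_\infty^2-B^2,\,0\right),$$

and obtain $\boldsymbol Y_i$ and $h_i$ from $\boldsymbol X_i$ in the same way. Then $\|\boldsymbol Y\|_\infty\le B$. Every $K$-sparse unit vector $\boldsymbol a$ has $\|\boldsymbol a\|_1^2\le K$, so

$$0\le\langle\boldsymbol X,\boldsymbol a\rangle^2-\langle\boldsymbol Y,\boldsymbol a\rangle^2=\frac{h}{B^2}\langle\boldsymbol Y,\boldsymbol a\rangle^2\le Kh. \tag{10}$$

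In particular, $\mathbb E\langle\boldsymbol Y,\boldsymbol a\rangle^2\le1$ by (5). For $C$ large enough, (6) lets us apply Proposition IV.3 with parameters $\delta/2$ and $\eta/4$, and its conclusion covers all such $\boldsymbol a$.

It remains to bound the excess $h$. By (5) and $m\le n/2$,

$$\mathbb Ee^{h/(4\mu^2)}\le1+\sqrt2\,n\,e^{-B^2/(4\mu^2)}=1+\frac{\sqrt2}{n}\le1+\frac1m.$$

This gives $\mathbb Eh\le4\mu^2/m$ and $\mathbb E\exp\left(\sum_ih_i/(4\mu^2)\right)\le e$. By Markov's inequality, with probability at least $1-\eta/4$, both $\mathbb Eh$ and $\frac1m\sum_ih_i$ are at most $4\mu^2\log(4e/\eta)/m$.

Combine this with (5), (10) and the proposition. With probability greater than $1-\eta/2$, every $K$-sparse unit vector satisfies

$$\left|\frac1m\sum_{i=1}^m\langle\boldsymbol X_i,\boldsymbol a\rangle^2-1\right|\le\frac\delta2+\frac{4K\mu^2\log(4e/\eta)}{m}\le\delta,$$

where the last step again uses (6). The same statement holds for the $\boldsymbol X_i'$. Both hold together with probability greater than $1-\eta$, and Equation (4) finishes the proof. ∎

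## V. Conclusions

We have proved the multiple-input memory theorem of [1] over its whole parameter range, with the same $\delta^{-2}$ dependence and a smaller logarithmic factor. The assumptions $N\ge K$ and $N\ge O(1)$, and the lower bound on $\eta$, were not needed.

The proof still sums over dyadic scales, as earlier proofs do, but the scales are built once, in a lemma about a scalar mean. That lemma holds exactly at every row, so no approximating vectors are selected and no exceptional rows arise. The distortion enters only through the Chernoff parameter $\theta$, so no second chain of refinements is needed. Uniformity over all inputs comes from averaging the finite list of inequalities (9).

We do not claim that the logarithms in (6) are optimal. It would be interesting to know whether the sharper fixed-distortion count of [10] extends to this network model by a comparably short argument.
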